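# Earth Mover Hashing from a Walk on a Flow

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charikar showed that the distributions on any $n$ point metric space can be hashed to points of the space so that the expected distance between hash values approximates the Earth Mover Distance (**EMD**) within a factor $O(\log n\log\log n)$. The factor is now known to be $O(\log n)$. We give a short, self-contained proof of the theorem in this stronger form. For every metric on $n$ points we construct a random hash function $h$ such that, for all distributions $P$ and $Q$, the point $h(P)$ has distribution $P$ and

$$\mathbf{EMD}(P,Q)\;\le\;\mathbf{E}[d(h(P),h(Q))]\;\le\;48\,(1+\ln n)\cdot\mathbf{EMD}(P,Q).$$

The hash value is the endpoint of a memoryless walk along an explicit flow that is linear in $P$. The proof uses no tree embedding, no partition of the space, and no conditioning on the history of the walk.

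## 1. INTRODUCTION

Large collections of objects are often compared through short random sketches. Min-wise independent permutations [3] provide such sketches for sets, and locality sensitive hashing [9] turns them into data structures for similarity search. Charikar [5] observed that rounding procedures from approximation algorithms are a source of further schemes. His main theorem concerns distributions on a metric space.

Let $(L,d)$ be a metric space with $n\ge2$ points. A *transport plan* between distributions $P=(p_x)$ and $Q=(q_y)$ on $L$ is a distribution $\varphi$ on $L\times L$ with marginals $P$ and $Q$. The Earth Mover Distance is

$$\mathbf{EMD}(P,Q)=\min_{\varphi}\sum_{x,y}\varphi(x,y)\,d(x,y).$$

**Definition 1.** *An earth mover hashing scheme with ratio $C$ is a random function $h$ from distributions on $L$ to points of $L$ such that, for all $P$, $Q$ and $x$,*

$$\mathbf{Pr}[h(P)=x]=p_x, \tag{1}$$

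$$\mathbf{EMD}(P,Q)\le\mathbf{E}[d(h(P),h(Q))]\le C\cdot\mathbf{EMD}(P,Q). \tag{2}$$

Theorem 1 of [5] gives such a scheme with $C=O(\log n\log\log n)$. Its proof embeds $L$ in a random tree by the results of Bartal [1, 2], and then applies the rounding procedure for trees of Kleinberg and Tardos [11], following Chekuri *et al* [6]. Substituting the embedding of Fakcharoenphol *et al* [7] gives $C=O(\log n)$. This order cannot be improved in general. On the Hamming cube, a scheme with ratio $C$ embeds **EMD** in $L_1$ with distortion $C$, and Khot and Naor [10] showed that such an embedding needs distortion $\Omega(\log n)$.

The closest work to ours is that of Li and Anantharam [13], who obtained $C=55.7(1+\ln n)$ without trees. Their *sequential Poisson functional representation* draws increasingly accurate noisy copies of a point, each from its conditional distribution given the earlier ones. We take from them the idea of using balls in place of partitions and coupling the samples one scale at a time.

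### 1.1 Our Results

We prove that every $n$ point metric has an earth mover hashing scheme with ratio $48H_n$, where $H_n=\sum_{k=1}^n1/k\le1+\ln n$. This gives both guarantees of [5], with the optimal order for $C$. The hash family is different from the one in [5]: it applies the Kleinberg Tardos rounding for the *uniform* metric once at each scale, directly to the points of $L$.

The simplification comes from discarding the hierarchy. Both earlier constructions keep track of all their past choices, either as a node of a tree or as a conditional distribution. We show that it is enough to remember one point. The distribution $P$ defines a unit flow from a fixed root to $P$, and we follow this flow with random choices shared by all distributions. Three observations then make up the proof:

1. Flow is conserved, so the endpoint of the walk has distribution $P$.
2. The steps shrink geometrically, so two walks that part at some scale end within a constant multiple of that scale.
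3. The probability of parting at a given step is at most the $\ell_1$ distance between the two flows at that step.

Each step involves only two adjacent scales. There is no random tree to construct and analyze, and no joint distribution over all scales to control. Apart from these observations we need two elementary lemmas, proved in Sections 2 and 3. Section 4 contains the construction and the theorem. No outside result is used in the proofs.

The individual ingredients are known. Lemma 1 is the rounding of [11], viewed as weighted min-wise hashing as in [5]. Lemma 2 is the harmonic sum argument of Calinescu *et al* [4] and of [7]. Flows that join consecutive scales by a product of two distributions were used for oblivious routing by Rozhoň *et al* [15] and Fox [8], and our flow is essentially Fox's with every point allowed as a center. Kyng *et al* [12] give a related routing with ratio $O(\log n)$. Rounding a single flow by a random walk goes back to Raghavan and Thompson [14]. Our contribution is the observation, which we have not found in earlier work, that walking on all these flows with shared randomness already gives a hashing scheme.

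## 2. ROUNDING NON-NEGATIVE VECTORS

Throughout, $\|\cdot\|$ denotes the sum of the absolute values of the entries of a vector or matrix. The vectors in the first lemma need not be normalized.

**Lemma 1.** *There is a random function $g$ that maps every nonzero $a\in[0,1]^L$ to a point of its support, such that for all nonzero $a,b\in[0,1]^L$ and all $v\in L$,*

$$\mathbf{Pr}[g(a)=v]=\frac{a(v)}{\|a\|},\qquad \mathbf{Pr}[g(a)\ne g(b)]\le\frac{\|a-b\|}{\|a\|}.$$

PROOF. Draw an infinite sequence of independent uniform pairs $(v,\alpha)\in L\times(0,1]$. Let $S(a)=\{(v,\alpha):\alpha\le a(v)\}$, a set of measure $\|a\|$. With probability one the sequence is dense, and so it meets $S(a)$ for every nonzero $a$. Let $g(a)$ be the first coordinate of the earliest pair in $S(a)$. That pair is uniform in $S(a)$, which gives the first claim.

If $g(a)\ne g(b)$, the earliest pair in $S(a)\cup S(b)$ lies in the symmetric difference of the two sets. The symmetric difference has measure $\|a-b\|$, and the union has measure at least $\|a\|$. This gives the second claim. □

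## 3. UNIFORM DISTRIBUTIONS ON BALLS

Let $B(x,r)=\{v\in L:d(x,v)\le r\}$, and let $U^x_r$ be the uniform distribution on this ball. The next lemma is the source of the logarithm.

**Lemma 2.** *For all $x,y\in L$,*

$$\int_0^\infty\|U^x_r-U^y_r\|\,dr\le 2H_n\,d(x,y).$$

PROOF. Number the points $v_1,\dots,v_n$ in non-decreasing order of $s_k=\min(d(x,v_k),d(y,v_k))$. Fix $r$, and write $A=B(x,r)$ and $A'=B(y,r)$. Both distributions put mass at least $1/|A\cup A'|$ on each point of $A\cap A'$. Hence

$$\|U^x_r-U^y_r\|\le 2-\frac{2|A\cap A'|}{|A\cup A'|}=\frac{2|A\,\triangle\,A'|}{|A\cup A'|}.$$

Suppose $v_k\in A\,\triangle\,A'$. Then $s_k\le r<s_k+d(x,y)$ by the triangle inequality. Also $v_1,\dots,v_k$ all lie in $A\cup A'$. So $v_k$ contributes at most $2/k$ to the right side, and only for $r$ in an interval of length $d(x,y)$. Integrating and summing over $k$ proves the lemma. □

## 4. THE EARTH MOVER DISTANCE

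Let $D$ be the diameter of $L$, and put $R_j=D/3^j$. Let $m\geq 1$ be the least integer for which $R_m$ is smaller than every nonzero distance. Fix a root $o\in L$.

We first blur each point $x$ at each scale. Let $K^x_0$ be the point mass at $o$, and for $1\le j\le m$ let

$$K^x_j=\frac{1}{R_j-R_{j+1}}\int_{R_{j+1}}^{R_j}U^x_r\,dr .$$

Each $K^x_j$ is a distribution supported on $B(x,R_j)$. In particular, $K^x_m$ is the point mass at $x$. Since $R_j-R_{j+1}=\frac23R_j$ and the intervals of integration do not overlap, Lemma 2 gives

$$\sum_{j=1}^m R_j\,\|K^x_j-K^y_j\|\le\frac32\int_0^\infty\|U^x_r-U^y_r\|\,dr\le 3H_n\,d(x,y). \tag{3}$$

Next we define the flow. For a distribution $P$, let $P_j=\sum_xp_xK^x_j$. Thus $P_0$ is the point mass at $o$, and $P_m=P$. For $1\le j\le m$, let

$$F^P_j(u,v)=\sum_x p_x\,K^x_{j-1}(u)\,K^x_j(v).$$

Row $u$ of this matrix sums to $P_{j-1}(u)$, and column $v$ sums to $P_j(v)$.

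The hash function consists of independent copies $g_1,\dots,g_m$ of the function in Lemma 1. To hash $P$, we take the walk

$$z_0=o,\qquad z_j=g_j\big(F^P_j(z_{j-1},\cdot)\big),\qquad h(P)=z_m. \tag{4}$$

The walk is well defined. Indeed, if $P_{j-1}(z_{j-1})>0$, then the row given to $g_j$ is nonzero. So $F^P_j(z_{j-1},z_j)>0$, and hence $P_j(z_j)>0$.

**Theorem 1.** *For every metric space on $n\geq2$ points, the function $h$ in (4) is an earth mover hashing scheme with ratio $48H_n$. That is, for all distributions $P$ and $Q$, the point $h(P)$ has distribution $P$, and*

$$\mathbf{EMD}(P,Q)\le\mathbf{E}[d(h(P),h(Q))]\le48H_n\cdot\mathbf{EMD}(P,Q).$$

PROOF. We claim that $z_j$ has distribution $P_j$. This is true for $j=0$. Since $g_j$ is independent of $z_{j-1}$, induction and Lemma 1 give

$$\mathbf{Pr}[z_j=v]=\sum_{u:\,P_{j-1}(u)>0}P_{j-1}(u)\,\frac{F^P_j(u,v)}{P_{j-1}(u)}=P_j(v).$$

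Taking $j=m$ proves (1). The joint distribution of $h(P)$ and $h(Q)$ is therefore a transport plan, which proves the lower bound, as in [5].

For the upper bound, let $z'_0,\dots,z'_m$ be the walk for $Q$. Let $\mathcal E_j$ be the event that $z_{j-1}=z'_{j-1}$ but $z_j\ne z'_j$. The walks start together, so some $\mathcal E_j$ occurs whenever $h(P)\ne h(Q)$. We bound the cost of $\mathcal E_j$ and then its probability.

If $F^P_i(u,v)>0$, then some point $x$ is within $R_{i-1}$ of $u$ and within $R_i$ of $v$. The same holds for $Q$. So step $i$ of either walk has length at most $R_{i-1}+R_i=4R_i$, and the steps from $j$ onwards have total length at most $6R_j$. On $\mathcal E_j$ we thus have $d(h(P),h(Q))\le12R_j$.

The event $z_{j-1}=z'_{j-1}=u$ has probability at most $P_{j-1}(u)$ and is independent of $g_j$. We apply Lemma 1 to row $u$ of the two matrices, and sum over those $u$ for which both rows are nonzero:

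$$\mathbf{Pr}[\mathcal E_j]\le\sum_uP_{j-1}(u)\,\frac{\|F^P_j(u,\cdot)-F^Q_j(u,\cdot)\|}{P_{j-1}(u)}\le\|F^P_j-F^Q_j\|.$$

Combining the two bounds,

$$\mathbf{E}[d(h(P),h(Q))]\le\sum_{j=1}^m12R_j\,\|F^P_j-F^Q_j\|. \tag{5}$$

It remains to bound the right side. Let $\varphi$ be an optimal transport plan between $P$ and $Q$, and write $\Delta_j(x,y)=\|K^x_j-K^y_j\|$. Then

$$F^P_j-F^Q_j=\sum_{x,y}\varphi(x,y)\,\big(K^x_{j-1}\otimes K^x_j-K^y_{j-1}\otimes K^y_j\big).$$

Changing one factor at a time shows that the matrix in parentheses has norm at most $\Delta_{j-1}(x,y)+\Delta_j(x,y)$. Since $\Delta_0=0$ and $12(R_j+R_{j+1})=16R_j$, the right side of (5) is at most

$$\sum_{x,y}\varphi(x,y)\sum_{j=1}^m16R_j\,\Delta_j(x,y)\;\le\;48H_n\sum_{x,y}\varphi(x,y)\,d(x,y)\;=\;48H_n\cdot\mathbf{EMD}(P,Q),$$

where the inequality is (3). □

The theorem of [5] is often used in the form of an embedding of **EMD** in $\ell_1$. The proof above gives this form too, because it places the right side of (5) between $\mathbf{EMD}(P,Q)$ and $48H_n\cdot\mathbf{EMD}(P,Q)$. Hence

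$$P\mapsto\big(12R_j\,F^P_j\big)_{j=1}^m$$

is an explicit, deterministic, linear embedding in $\ell_1$ with distortion at most $48H_n$.

## 5. CONCLUSIONS

We have shown that hashing for the Earth Mover Distance on a finite metric space reduces to repeated weighted min-wise hashing along a flow. Flow conservation and shrinking steps do the work for which a hierarchy was used before.

The number of points enters the ratio only through (3). Suppose other distributions $K^x_1,\dots,K^x_m$, with $K^x_j$ supported on $B(x,R_j)$, satisfy (3) with $\beta$ in place of $3H_n$. Then the same proof gives ratio $16\beta$. It would be interesting to know for which metrics the best choice of these distributions comes within a constant factor of the best hashing scheme.

## 6. REFERENCES

[1] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *Proc. 37th FOCS*, pp. 184–193, 1996.

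[2] Y. Bartal. On approximating arbitrary metrics by tree metrics. *Proc. 30th STOC*, pp. 161–168, 1998.

[3] A. Z. Broder, M. Charikar, A. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *Proc. 30th STOC*, pp. 327–336, 1998.

[4] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34(2): 358–372, 2005.

[5] M. S. Charikar. Similarity estimation techniques from rounding algorithms. *Proc. 34th STOC*, pp. 380–388, 2002.

[6] C. Chekuri, S. Khanna, J. Naor, and L. Zosin. Approximation algorithms for the metric labeling problem via a new linear programming formulation. *Proc. 12th SODA*, pp. 109–118, 2001.

[7] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS* 69(3): 485–497, 2004.

[8] E. Fox. A simple deterministic near-linear time approximation scheme for transshipment with arbitrary positive edge costs. arXiv:2307.07440, 2023.

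[9] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *Proc. 30th STOC*, pp. 604–613, 1998.

[10] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334: 821–852, 2006.

[11] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *JACM* 49(5): 616–639, 2002.

[12] R. Kyng, M. Probst Gutenberg, and T. Rieder. Random-shift revisited: tight approximations for tree embeddings and $\ell_1$-oblivious routings. arXiv:2510.09124, 2025.

[13] C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

[14] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7(4): 365–374, 1987.

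[15] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, and J. Li. Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms. *Proc. 54th STOC*, 2022. arXiv:2204.05874.
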